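# On Linear Escape Depth in the Three-Dimensional HP Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic simulated annealing converges only if its cooling constant is at least the maximum escape depth $D$ of the energy landscape. For HP proteins of length $n$ on the cubic lattice, the bound $D<n^{2/3}$ has been conjectured. We disprove the conjecture. For all large $n$ there is an HP sequence with a conformation that lies $\Omega(n)$ above the optimum and has escape depth $\Omega(n)$. This holds for every move set in which each move nearly preserves the shape of some subchain of length $\alpha n$, for a fixed $\alpha>0$. Pull moves, pivot moves and local moves are of this kind. For these sequences, reversible annealing started in the trap at a small constant temperature stays there for $e^{\Omega(n)}$ steps. From a uniformly random conformation, every convergent logarithmic schedule needs $e^{\Omega(n)}$ steps.

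## 1 Introduction

HAJEK [12] showed that simulated annealing with temperatures $\Gamma/\ln(k+2)$ converges to the optimum exactly when $\Gamma$ is at least the maximum escape depth $D$ from local minima. ALBRECHT and WONG [1] proposed that the depth also governs the run-time, through a bound of the form $(\text{neighbourhood size})^{O(D)}$; see also [2]. Their aim was to turn estimates of $D$ into complexity bounds for concrete problems. Such bounds need further hypotheses, since the matching instances of [19] have depth 1 and take exponential time, and we do not use them. The depth does, however, always limit how fast a convergent schedule can cool.

A principal application of this programme is protein folding in the hydrophobic-polar (HP) model of DILL [9]. Finding an optimum conformation on the cubic lattice is NP-hard [5], but FU and WANG [11] do so in time $\exp(O(n^{2/3}\log n))$. FINKELSTEIN and BADRETDINOV [10] argued that folding barriers arise from an interface between two phases and therefore have order $n^{2/3}$. This is a standard answer to Levinthal's question of how a chain avoids an exponential search. For spin systems in a lattice cube, the analogous surface bound is a theorem [6].

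Accordingly, STEINHÖFEL, SKALIOTIS and ALBRECHT [20] conjectured the worst-case bound $D<n^{1-1/d}$ for the $d$-dimensional HP model with the pull moves of [16]. Experimental support for $d=3$ was given in [3]. To our knowledge, no lower bound of larger order was known for an irreducible move set.

We prove that for $d=3$ the worst-case depth is $\Theta(n)$. Particular move sets can have frozen conformations for purely kinetic reasons [18]. Our barrier belongs to the energy function: it persists even if a single move may rearrange 99% of the chain arbitrarily, as long as the remaining 1% is a subchain that roughly keeps its shape. Exponential lower bounds for annealing follow.

Expander graphs are a known source of linear barriers [14]. The difficulty is to force an expander upon a model that lives in three dimensions and in which all hydrophobic monomers attract each other alike. We use sequences whose low-energy conformations are locally stacks of flat layers. In such a stack, random distances between the turns of the chain make binding specific. We then design two almost perfect crystals for the same sequence, whose adjacency graphs together form an expander, and show that they cannot coexist.

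Counting exposed hydrophobic faces is a standard device in the HP model (see, e.g., [5]). Encoding arguments and the fact that expanders do not fit into low-dimensional space [13] are also standard.

## 2 Preliminaries

Let $s\in\{H,P\}^n$. A *conformation* is an injective map $f:\{1,\dots,n\}\to\mathbb Z^3$ that sends consecutive monomers to adjacent points. Conformations are taken up to translation, and $\mathcal F$ is the set of all of them. Distances are measured in the $\ell_1$-norm.

A lattice edge used by the chain is a *bond*, and a point occupied by an $H$ is an *$H$-point*. A lattice edge that is not a bond is a *contact* if both ends are $H$-points, and a *defect* if exactly one end is. The energy $\mathcal Z(f)\in[-3n,0]$ is minus the number of contacts. Its minimum $\mathcal Z_{\min}$ is attained on the set $\mathcal F_{\min}$. Let $\Delta(f)$ be the number of defects. Counting the six edges at each $H$-point gives

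$$(1)\qquad \mathcal Z(f)=\tfrac12\,\Delta(f)+\text{a constant depending only on } s.$$

**Definition 1** *Let $0<\alpha\le1$. A move $f\to f'$ is $\alpha$-conservative if there is an interval $I$ of at least $\alpha n$ monomers such that $|f(i)-f(j)|$ and $|f'(i)-f'(j)|$ differ by at most $n^{1/4}$ for all $i,j\in I$.*

**Example** Pull moves, reptation, and corner and crankshaft moves displace each monomer by at most 2, so they are 1-conservative for large $n$. Pivot moves are $\frac12$-conservative. Regrowing any fragment of at most half the chain is $\frac14$-conservative.

In step $k$, simulated annealing proposes $f'$ from $f$ with probability $G[f,f']$. It accepts with probability $\min\{1,e^{-(\mathcal Z(f')-\mathcal Z(f))/c(k)}\}$, where $c(0)\ge c(1)\ge\dots>0$. We write $\mathbf a_f(k)$ for the probability of $f$ after $k$ steps. In statements about annealing we assume that $G$ is irreducible and reversible:

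$$(2)\qquad w(f)\,G[f,f']=w(f')\,G[f',f],\qquad 1\le w(f)\le n^{O(1)}.$$

This covers symmetric proposals and the uniform choice from a symmetric neighbourhood of polynomial size. The measure $w(f)e^{-\mathcal Z(f)/c(k)}$ is invariant under step $k$.

**Definition 2** *The depth of $g\notin\mathcal F_{\min}$ is the least $h$ such that some sequence of moves leads from $g$ to a lower energy without exceeding $\mathcal Z(g)+h$. The maximum depth is denoted by $D$.*

**Theorem 1** [12] *Let $\mathbf a(0)$ be uniform and $c(k)=\Gamma/\ln(k+2)$. Then $\sum_{f\in\mathcal F_{\min}}\mathbf a_f(k)\to1$ if and only if $\Gamma\ge D$.*

We also need three properties that a random 4-regular graph has with probability tending to 1. They are proved in [15], [7] and [13, Sect. 4.6], respectively.

**Proposition 1** *For each $\delta>0$ there is $\eta>0$ such that, for all large $m$, some simple 4-regular graph $X$ on $m$ nodes has the following properties:*

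- (i) *$X$ is the union of two Hamilton cycles;*
- (ii) *at least $\frac25|S|$ edges leave every node set $S$ with $|S|\le m/2$;*
- (iii) *every node set $S$ with $|S|\le\eta m$ spans at most $(1+\delta)|S|$ edges.*

We orient the two cycles and call them *red* and *blue*. The nodes are numbered $1,\dots,m$ along the red cycle.

## 3 Landscape Analysis

Fix $\alpha$, put $\delta=\alpha/5000$, and take $\eta$ from Proposition 1. Further constants are chosen in this order: an odd integer $q$ and a real $\varepsilon>0$ (Lemma 4), an integer $\kappa$ (Lemma 6), and an integer $b$ (Lemma 2). The integer $L$ tends to infinity, and all statements are for large $L$. Set

$$Q=9q,\qquad K=\kappa L,\qquad m=K^2,\qquad \Lambda=1200\,qL,\qquad M=2bL+1 .$$

Given $n$, we take the largest $L$ with $12mM\le n$. Then $n=12mM+O(L^2)=\Theta(mL)=\Theta(L^3)$.

**Strands.** Let $W(\ell)=HHH(PPPHHH)^{\ell-1}$. A list of integer *levels* $\ell_0,\dots,\ell_r$ defines the *strand*

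$$W(|\ell_1-\ell_0|)\;PP\;W(|\ell_2-\ell_1|)\;PP\;\cdots\;PP\;W(|\ell_r-\ell_{r-1}|).$$

The factors $W(\cdot)$ are its *segments*. The separating factors $PP$ are its *turns*, and they have levels $\ell_1,\dots,\ell_{r-1}$.

Each node $x$ of $X$ receives twelve strands, all leading from level $0$ to level $(L+1)Q$. Eight are *plain* and have no turns. The other four are called $A_x^-,A_x^+,B_x^-,B_x^+$. Each of these has $3L$ successive *fins*, indexed by $i=0,\dots,3L-1$. A fin consists of four turns and carries a *label* $\xi\in\{1,\dots,q\}$. Define $j$ and $p\in\{1,2,3\}$ by

$$(3)\qquad i=3j+p-1\ \text{ on } A^\pm,\qquad\quad i+1=3j+p-1\ \text{ on } B^\pm .$$

The four levels of the fin are obtained by adding $jQ$ to

$$(4)\qquad \begin{aligned}&(pq,\ \ 0,\ \ 4q+\xi,\ \ pq)&&\text{on } A^- \text{ and } B^+,\\ &((5+p)q,\ \ 4q+\xi,\ \ 9q,\ \ (5+p)q)&&\text{on } A^+ \text{ and } B^- .\end{aligned}$$

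The turn at level $jQ+4q+\xi$ is the *key* of the fin. On these strands the levels alternately rise and fall, by amounts between $q$ and $15q$. Hence their segments have between $3q$ and $90q$ monomers. Every strand has between $L$ and $\Lambda$ monomers. There are $48mL$ turns in total.

**Classes.** For $T\in\{0,\dots,m\}$ we partition the keys into *classes*. Keys in a class have the same index and are given the same label. For each $j=0,\dots,L-1$ the classes are as follows.

- *Black keys, index $3j$.* Each node $x$ has one class on $A_x^-,A_x^+$ and one on $B_x^-,B_x^+$.
- *Blue keys, index $3j+1$.* Each blue edge $x\to y$ has one class on $A_x^+,B_x^+,A_y^-,B_y^-$.
- *Red keys, index $3j+2$.* Each red edge $x\to y$ with $x>T$ has one class on $A_x^+,B_x^+,A_y^-,B_y^-$. If $x\le T$, the edge is *split*: it has one class on $A_x^+,A_y^-$ and another on $B_x^+,B_y^-$.

**The word.** Assign the twelve strands of a node to cells of the tile $\{0,\dots,5\}\times\{0,\dots,3\}$:

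```
B-  s  s  B+  e  e
r   o  o  r   o  o
r   o  o  r   o  o
A-  s  s  A+  e  e
```

Here $A^-$ is at $(0,0)$, and `o` marks the plain strands. The six dominoes marked `s`, `r` or `e` are *slots*.

The word $s_T$ lists the nodes in the order $1,\dots,m$. The strands of each node are listed in a fixed order that starts with $A^-$ and alternates between cells of even and odd coordinate sum. Strands on odd cells are written backwards. Each strand is padded to $M$ letters by a *linker* consisting of $P$'s, and the last linker is prolonged to give total length $n$.

We first construct conformations of $s_T$ with few defects. The linkers are placed by a routine routing argument.

**Lemma 1** *There is an absolute constant $C$ with the following property. Let $(u_i,v_i)$ be disjoint pairs of points of $\{0,\dots,J-1\}^2\times\{0\}$, and let $l_i\ge CJ$ satisfy $l_i\equiv|u_i-v_i| \pmod 2$. Then the pairs can be joined by disjoint lattice paths of lengths $l_i$ in the half-space $z\ge0$.*

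**Proof:** Start a wire at each of the $J^2$ points. The wire with first coordinate $a$ rises to height $J-a$, moves to first coordinate $2a$, and rises to height $J$. These routes are disjoint. After the same is done for the second coordinate, each wire has its own $2\times2$ block of columns.

Two neighbouring wires can be exchanged inside their blocks within three layers. If they are at $(0,0,z)$ and $(2,0,z)$, one follows straight lines through $(0,1,z)$, $(2,1,z)$, $(2,1,z+2)$, $(2,0,z+2)$. The other passes through $(2,0,z+1)$, $(0,0,z+1)$, $(0,0,z+2)$.

Any permutation of a $J\times J$ grid can be performed in $3J$ rounds of disjoint neighbour exchanges [4]. So wires of length $O(J)$ bring every pair into neighbouring blocks. Let each pair rise further and then join it. Raising the joint by one adds 2 to the length, so the length $l_i$ can be attained. **q.e.d.**

**Lemma 2** *Let $b$ be large enough. For all labels and all $T$, the word $s_T$ has a conformation with $O(L^2)$ defects. Moreover, $s_0$ has such a conformation in which the first monomers of $A_x^-$ and $A_y^-$ are at distance 6 for all but $K$ blue edges $xy$.*

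**Proof:** Arrange the tiles in $K$ rows of $K$, in the order of the red cycle. Draw all segments vertically, with each strand starting at height 2 above its own cell. Draw a turn of level $\ell$ as a horizontal bond, at height $6\ell-1$ after an ascent and at height $6\ell+1$ after a descent. The $H$'s are then exactly the strand monomers at heights $2,3,4$ modulo 6.

Put the black fins into the slots `s`, the blue fins into the slots `r`, and the red fins into the slots `e`. The strands $A^-$ and $B^-$ use the slots `e` to their left, which lie outside the array at the start of a row.

Suppose a strand has cell $t$ and uses the slot $\{u,v\}$, with $v$ next to $t$. The four turns of the fin step from $t$ to $v$, from $v$ to $u$, from $u$ to $v$, and from $v$ to $t$. Between its lowest and highest level, the fin thus fills both columns of the slot, apart from some points whose height is divisible by 6.

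Except at the ends of rows, each slot lies between two strands of the two different kinds in (4). Two of their fins with equal index in that slot have the same $j$ and the same label. They therefore fill the slot, without overlap, from level $jQ$ to level $(j+1)Q$.

Consequently, between levels $Q$ and $(L-1)Q$ and away from the rim of the array, all points at heights $2,3,4$ modulo 6 are $H$-points with two vertical bonds. They meet no defect. The remaining region contains $O(KL+m)=O(L^2)$ strand monomers.

For the second conformation, arrange the tiles in the order of the blue cycle and lower all strands $B^\pm$ by $Q$ levels. Put the blue fins into the slots `e` and the red fins into the slots `r`. By (3), the shift aligns the red fins of equal index on $A^\pm$ and $B^\pm$. Their labels agree because $T=0$, so the same count applies.

It remains to draw the linkers. Each joins two upper or two lower ends of strands. Extend these ends vertically to the planes $z=6(L+1)Q$ and $z=-6Q$, and apply Lemma 1 in both half-spaces with $J=6K$. The linkers are long enough if $b$ is large. Their parities are correct, because all strands end at even heights, consecutive strands have cells of opposite parity, and $M$ is odd. The last linker is an initial part of a sufficiently long path routed towards the start of the first strand. **q.e.d.**

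We now turn to arbitrary conformations of $s_T$. Put $R=10^4q$.

**Definition 3** *A flaw is an $H$-monomer that meets a defect or is an end of a strand. A turn is clean if the cube of radius $R$ around its first monomer contains no flaw. Two distinct turns touch if they are joined by a lattice path of length at most 2 that avoids all $H$-points.*

There are at most $\Delta+24m$ flaws. Hence

$$(5)\qquad \text{at most } (2R+1)^3(\Delta+24m)\text{ turns are not clean.}$$

**Lemma 3** *Let $U$ be the cube of radius $R-1$ around a clean turn. For one coordinate axis, which we call vertical, the following holds.*

- (a) *The $H$-points of $U$ form a union of horizontal layers of $U$. If a maximal run $HHH$ or $PPP$ lies in $U$ together with its two chain neighbours, then these five monomers lie on a vertical line.*
- (b) *The turn touches another turn.*
- (c) *At most $C_0$ turn monomers are within distance 4 of the two segments next to the turn, where $C_0$ is an absolute constant.*

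**Proof:** Call a lattice edge *mixed* if exactly one end is an $H$-point. Every mixed edge at a point of $U$ is a bond inside a strand. All maximal runs of $s_T$ have length at least 2, so each point of $U$ meets at most one mixed edge.

Suppose $\{v,v+e\}\subset U$ is mixed, and translate it within $U$ by a unit vector $e'\perp e$. The edges $\{v,v+e'\}$ and $\{v+e,v+e+e'\}$ are not mixed, so the translate is mixed. Thus mixed edges form complete cross-sections of $U$. Two non-parallel cross-sections would give a point with two mixed edges. Hence all mixed edges in $U$ are parallel, and the $H$-points form layers.

In a run of length 3, the outer monomers meet vertical mixed edges, and so do all points of their layers. The middle monomer meets none. It therefore shares a layer with neither of them, so all four bonds are vertical. This proves (a).

For (b), let $v$ be a monomer of the turn and $v-e$ the $H$ bonded to it. Take a horizontal neighbour $v'$ of $v$ outside the turn. It meets a mixed edge, so it is an end of a turn or of a run $PPP$. In the first case we are done.

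In the second case the run occupies $v',v'+e,v'+2e$, and $v'+3e$ is an $H$-point. By (a), $v+3e$ is an $H$-point, while $v+e$ and $v+2e$ are not. So $v+2e$ is an end of a run of $P$'s. That run is not $PPP$, since it would then contain $v$. It is therefore another turn, and it touches ours.

For (c), the monomers in question lie in a bounded number of vertical columns. Each abuts a segment of at least $3q$ monomers. That segment lies in $U$ and hence, by (a), in the same column. A column of $U$ holds at most $2R/(3q)$ such segments. **q.e.d.**

A clean key is *stray* if it touches a turn other than a key of its own class. The next lemma shows that random labels make stray keys rare in all low-energy conformations at once.

**Lemma 4** *There are an odd $q$ and an $\varepsilon>0$, depending only on $\delta$, with the following property. For each $T$, all but a fraction $2^{-mL}$ of the labellings of the classes satisfy:*

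$$(6)\qquad \text{if }\Delta(f)\le\varepsilon mL,\text{ then at most }\delta mL\text{ keys are stray or not clean in } f.$$

**Proof:** Given $q$, use (5) to choose $\varepsilon$ so that $\Delta\le\varepsilon mL$ leaves at most $\delta mL/96$ turns that are not clean. Suppose a labelling violates (6) in a conformation $f$. Then $f$ has more than $\delta mL/2$ stray keys. We derive a short description of the labelling.

An *item* is a class or a turn that is not a key. Sort the classes by index, breaking ties in a fixed way. Insert the other turns so that, on every strand, the turns appear in the order of its list of levels. This is possible because each strand with turns has exactly one key of every index. The resulting order of the items does not depend on the labels.

A stray key touches a turn of an earlier or a later item. Classes have at most four keys. After reversing the order if necessary, which costs one bit, at least $\delta mL/16$ classes contain a clean key that touches a turn of an earlier item. Call these classes *cheap*.

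The description first records which classes are cheap and which turns are clean. It then runs through the items and determines both the labels and the positions of the turns, as follows.

1. The first turn of each strand is located explicitly. It is never a key. This gives $n^{O(m)}$ possibilities in total.
2. The label of a class that is not cheap is written down.
3. For a cheap class, we name the key that makes it cheap and the direction of the segment leading to that key. By Lemma 3(a), the key begins on the ray in this direction from the preceding turn. Consider the points of the ray within distance 3 of a turn that is already located. By Lemma 3(c), the key begins at one of the first $7C_0$ of them, and we record which one. This gives the length of the segment and therefore, by (4), the label.
4. Every turn other than a first one is located from the preceding turn. At that moment the length of the segment between them is known. For a clean turn, two directions suffice. For any other turn there are at most $6(200q)^3$ possibilities.

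Let $N$ be the number of classes. For an absolute constant $C_1$, the number of descriptions is at most

$$n^{O(m)}\;C_1^{\,mL}\;q^{\,3\delta mL/96}\;q^{\,N-\delta mL/16}\;=\;q^N\,n^{O(m)}\,\bigl(C_1q^{-\delta/32}\bigr)^{mL}.$$

Choose $q$ odd with $q^{\delta/32}\ge4C_1$. Since $\log n=o(L)$, the right-hand side is at most $q^N2^{-mL}$. **q.e.d.**

Choose independent uniform labels for the classes of $s_m$. For smaller $T$, give each unsplit red class the label of its half on the $A$-strands. The labelling of each $s_T$ is then uniform. Since $(m+1)2^{-mL}<1$, we can fix the labels so that (6) holds for all $T$.

For a fixed $j$, call a node $x$ *good* if its twelve keys with indices $3j,3j+1,3j+2$ are clean and not stray. By Lemma 3(b), each of these keys touches another key of its class. In particular, the black keys of $A_x^-$ and $A_x^+$ touch, and so do those of $B_x^-$ and $B_x^+$.

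Each edge $xy$ of $X$ has two of the twelve keys, one on an $A$-strand and one on a $B$-strand. The edge is *closed at $x$* if these two keys touch, and *open at $x$* otherwise. If it is open at a good node $x$, then both keys touch keys of $y$. A split edge is always open at a good node.

**Lemma 5** *At a good node, both red edges are open or both blue edges are open.*

**Proof:** Suppose a red and a blue edge are closed. On each of the four strands, take the portion between the keys $3j$ and $3j+2$. Each portion has eight segments, and the four portions are connected through touching keys. So they all lie in the cube $U$ of one of these keys.

Number the maximal groups of consecutive non-$H$ layers of $U$ from bottom to top. Touching turns lie in the same group. By Lemma 3(a), a segment $W(\ell)$ changes the group number by $\pm\ell$, and it also changes the level by $\pm\ell$. Hence the parity $\pi$ of group number minus level is constant over the turns of each portion.

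Black keys of one class have equal levels, so $\pi(A^-)=\pi(A^+)$ and $\pi(B^-)=\pi(B^+)$. The two touching blue keys have equal levels as well, so all four parities agree. By (3), however, the levels of the two touching red keys differ by the odd number $Q$. This is a contradiction. **q.e.d.**

The *anchors* of a node $x$ are the first monomers of $A_x^-$ and of $B_x^-$ in the word. Their indices do not depend on $T$. The *length* of an edge $xy$ in a conformation is the distance between the $A$-anchors of $x$ and $y$. An edge is *short* if its length is at most $10\Lambda$, and *long* if its length exceeds $20\Lambda$.

**Definition 4** *$\mathcal R$ is the set of conformations in which all but at most $\alpha m/5$ red edges are short and all but at most $\alpha m/5$ blue edges are long. The set $\mathcal B$ is defined in the same way with the colours exchanged.*

The two sets are disjoint and independent of $T$.

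**Lemma 6** *Let $\kappa$ be large enough. Every conformation of $s_T$ with at most $\varepsilon mL$ defects belongs to $\mathcal R\cup\mathcal B$. If $T=m$, it belongs to $\mathcal R$.*

**Proof:** By (6), we can fix $j$ such that at most $\delta m$ nodes are not good. Call $A_x^-\cup A_x^+$ and $B_x^-\cup B_x^+$ the two *rods* of $x$. At a good node, each rod lies within distance $2\Lambda+2$ of its anchor. So if two rods of good nodes have touching keys, their anchors are at distance at most $5\Lambda$.

Call two anchors *near* if they belong to the same or to adjacent nodes and are at distance at most $20\Lambda$. There are at most $9m$ near pairs. Partition $\mathbb Z^3$ by a randomly shifted grid into boxes of side $\sigma=\lceil180\Lambda/\delta\rceil$. A near pair is separated with probability at most $20\Lambda/\sigma$. We fix a grid that separates at most $\delta m$ near pairs.

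Call a node *regular* if it and its four neighbours are good and none of its anchors belongs to a separated near pair. At most $7\delta m$ nodes are not regular.

For a box $Y$, let $S_Y$ be the set of nodes with an anchor in $Y$. Each such node has at least $L$ monomers within distance $\Lambda$ of $Y$. Since the conformation is self-avoiding,

$$|S_Y|\le(\sigma+2\Lambda)^3/L\le\eta\,\kappa^2L^2=\eta m,$$

provided that $\kappa$ is large in terms of $q$, $\delta$ and $\eta$. Let $\deg_Y$ denote the degree in the subgraph of $X$ induced by $S_Y$. Proposition 1(iii) gives

$$(7)\qquad \sum_Y\sum_{x\in S_Y}\bigl(\deg_Y(x)-2\bigr)\le2\delta\sum_Y|S_Y|\le4\delta m .$$

If $x$ is regular and $xy$ is open at $x$, then each rod of $x$ has a key touching a key of $y$. Hence $y$ lies in every $S_Y$ that contains $x$. By Lemma 5, regular nodes contribute only non-negative terms to (7). Every other node contributes at least $-4$. Therefore at most $32\delta m$ regular nodes contribute a positive term.

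Call the remaining regular nodes *pure*. At most $39\delta m$ nodes are not pure. At a pure node $x$, exactly two edges are open. They have the same colour, which we call the colour of $x$. The other two edges are closed, so the two anchors of $x$ are within distance $5\Lambda$ and lie in one box. A neighbour $y$ has an anchor in this box if and only if the edge $xy$ has the colour of $x$.

It follows that adjacent pure nodes have the same colour. So all edges leaving the smaller colour class end at nodes that are not pure. By Proposition 1(ii), this class has at most $\frac52\cdot4\cdot39\,\delta m=390\,\delta m$ nodes. Thus all but $429\,\delta m$ nodes are pure and of one colour.

Consider an edge between two of these nodes. If it has their colour, its length is at most $5\Lambda+5\Lambda$. Otherwise its $A$-anchors lie in different boxes, and it is long because its ends are regular. In each colour, the number of remaining edges is at most $858\,\delta m\le\alpha m/5$. Hence the conformation lies in $\mathcal R\cup\mathcal B$.

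If $T=m$, all red edges are split, so every pure node is red. **q.e.d.**

We can now prove the main result.

**Theorem 2** *For every $\alpha\in(0,1]$ there is $\gamma>0$ such that, for all sufficiently large $n$, some word in $\{H,P\}^n$ has a conformation $g$ in $\mathbb Z^3$ with the following properties:*

- (i) *$\mathcal Z(g)\ge\mathcal Z_{\min}+\gamma n$;*
- (ii) *every sequence of $\alpha$-conservative moves from $g$ to a conformation of lower energy passes through an energy larger than $\mathcal Z(g)+\gamma n$.*

*In particular, for every irreducible set of $\alpha$-conservative moves, the maximum of $D$ over the words of length $n$ is $\Theta(n)$.*

**Proof:** Let $\varphi(T)$ be the least number of defects of $s_T$ over $\mathcal B$. The second conformation of Lemma 2 is not in $\mathcal R$, since almost all its blue edges are short. By Lemma 6 it is in $\mathcal B$, so $\varphi(0)=O(L^2)$. The same lemma gives $\varphi(m)>\varepsilon mL$.

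The words $s_T$ and $s_{T+1}$ differ only in two strands and their linkers, hence in at most $2M$ letters. Changing one letter changes the number of defects of any conformation by at most 6. Therefore $|\varphi(T+1)-\varphi(T)|\le12M=O(L)$, and some $T$ satisfies

$$(8)\qquad \varepsilon mL/3\le\varphi(T)\le\varepsilon mL/2 .$$

Take this word $s_T$, and let $g\in\mathcal B$ attain $\varphi(T)$. Choose a constant $\gamma>0$ with $\gamma n\le\varepsilon mL/7$. Property (i) follows from (1), (8) and the first conformation of Lemma 2.

No $\alpha$-conservative move leads from $\mathcal B$ to $\mathcal R$. Indeed, the nodes occur in the word in the order of the red cycle, at equal spacing. So an interval of $\alpha n$ monomers contains both $A$-anchors of at least $\alpha m/2$ red edges. Since $\alpha m/2>2\alpha m/5$, one of these edges would be long before the move and short after it. Its length would change by more than $10\Lambda>n^{1/4}$.

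Now consider a sequence of such moves from $g$ whose energy never exceeds $\mathcal Z(g)+\gamma n$. By (1) and (8), all its conformations have at most $\varepsilon mL$ defects. By Lemma 6 they lie in $\mathcal R\cup\mathcal B$, and hence all of them lie in $\mathcal B$. None has lower energy than $g$, which proves (ii).

The last assertion follows because $D\le3n$. **q.e.d.**

**Theorem 3** *Take the words of Theorem 2, and let $G$ be irreducible, satisfy (2), and propose only $\alpha$-conservative moves. For large $n$ the following holds.*

- (i) *Start in $g$, with any non-increasing schedule such that $c(0)\le\gamma/4$. The probability of reaching an energy below $\mathcal Z_{\min}+\gamma n$ within $k$ steps is at most $k\,e^{-\gamma n/(2c(0))}$.*
- (ii) *Start in the uniform distribution, with $c(k)=\Gamma/\ln(k+2)$. If $\Gamma<\gamma n$, the probability of $\mathcal F_{\min}$ does not tend to 1. If $\Gamma\ge\gamma n$, then*
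$$\sum_{f\in\mathcal F_{\min}}\mathbf a_f(k)\le(k+2)^{3/\gamma}\,e^{-\Omega(n)} .$$

**Proof:** (i) Put $h=\mathcal Z(g)+\gamma n$, and let $\mathcal C$ be the set reachable from $g$ without exceeding $h$. By Theorem 2, all energies in $\mathcal C$ are at least $\mathcal Z_{\min}+\gamma n$. The measure

$$u_k(f)=w(f)\,e^{(h-\mathcal Z(f))/c(k)}\,e^{-\gamma n/c(0)}$$

is invariant under step $k$. On $\mathcal C$ it is non-decreasing in $k$, and $u_0(g)\ge1$. By induction, $u_k$ dominates the distribution at time $k$ of the chain that is killed on leaving $\mathcal C$.

A move from $f$ out of $\mathcal C$ ends above $h$, so it is accepted with probability at most $e^{-(h-\mathcal Z(f))/c(k)}$. The probability of first leaving $\mathcal C$ in a given step is therefore at most

$$e^{-\gamma n/c(0)}\sum_f w(f)\le n^{O(1)}\,6^n\,e^{-\gamma n/c(0)}\le e^{-\gamma n/(2c(0))}.$$

(ii) The first claim follows from Theorems 1 and 2. Let $\Gamma\ge\gamma n$. Since $-3n\le\mathcal Z\le0$, the same induction gives

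$$\mathbf a_f(k)\le w(f)\,e^{-\mathcal Z(f)/c(k)}/|\mathcal F|\le n^{O(1)}(k+2)^{3/\gamma}/|\mathcal F| .$$

It remains to show that $|\mathcal F_{\min}|\le e^{-\Omega(n)}|\mathcal F|$. The number of self-avoiding walks with $l$ steps lies between $\mu^l$ and $\mu^{l+o(l)}$, where $\mu\ge3$ is the connective constant [17].

By Lemma 2 and (5), an optimum conformation has only $O(L^2)$ turns that are not clean. This set of turns can be chosen in $e^{o(n)}$ ways. A clean turn, together with the straight stretch from the preceding turn, takes at least 5 steps and has at most 36 shapes. There are at least $mL$ such pieces, and the rest of the chain consists of $O(L^2)=o(n)$ self-avoiding walks. Hence

$$|\mathcal F_{\min}|\le e^{o(n)}\,\mu^n\,(36/3^5)^{mL}\le e^{-\Omega(n)}|\mathcal F|.$$

**q.e.d.**

## 4 Concluding Remarks

The worst-case escape depth of the HP model on the cubic lattice has the order of the volume of the molecule, and not of its surface. Every single conformation has a separator of size $O(n^{2/3})$, which is what the algorithm of [11] exploits. A folding path, however, must convert one conformation into another, and the two need not have a small separator in common. Thus the ground states of our sequences can be computed in subexponential time, while convergent logarithmic annealing needs exponential time.

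The result is asymptotic. The constant $\gamma$ is extremely small and the sequences are designed, so there is no conflict with the experiments in [3] or with the fast folding of natural proteins. For $\Gamma<\gamma n$ we have not shown that a chain started at random is likely to enter the trap; lower bounds from natural starting states are known to be delicate [8]. The construction uses the third dimension both for the slots and for the linkers, and it does not cover the square lattice. The order of $D$ for a random HP sequence also remains open.
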